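# Sharp Indexability Conditions for Hepatitis C Treatment Prioritization with Reinfection

Claude

*Autonomous unpublished manuscript*

Prisons that cannot afford to treat every inmate with hepatitis C must rank their patients. Ayer et al. (2019) modeled this decision as a restless bandit. They proved indexability assuming that cured inmates are never reinfected in prison, that mortality and rewards are monotone in the health state, and that cure rates do not fall as fibrosis advances. We determine how far these assumptions can be removed, for nonnegative subsidies and exogenous reinfection risk, and obtain three results. 1) Under a one-sided condition linking progression and reinfection, the bandit is indexable for all rewards and all such reinfection laws if and only if one explicit inequality holds in every treatable state. The condition places no limit on the level of reinfection, and nondecreasing cure rates imply the inequality. Cure rates may instead be arbitrary if postponing a cure is never beneficial. In the original model, either monotonicity assumption alone therefore suffices. 2) For a constant cure rate and arbitrarily varying reinfection risk, we find the exact worst-case threshold for indexability in terms of progression, reinfection, discounting and sentence length. 3) With no in-prison infection, nondecreasing cure rates, positive mortality and aperiodic sentence lengths, Whittle's policy for $N$ inmates is within $O(\sqrt N)$ of optimal after a geometrically decaying transient, uniformly in the treatment capacity.

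*Key words:* hepatitis C; treatment prioritization; reinfection; restless bandits; indexability; asymptotic optimality.

## 1. Introduction

Modern antivirals cure most hepatitis C virus (HCV) infections, but their price has forced prison systems to ration them. A rationing rule must weigh each patient's fibrosis stage, age, remaining sentence and injection drug use. Ayer et al. (2019) cast this problem as a restless bandit and studied the index of Whittle (1988), which scores a patient by the price at which treatment stops being worthwhile. The score is meaningful when the bandit is *indexable*: a patient who is not worth treating at one price must not become worth treating at a higher price.

Their indexability theorem treats cure as permanent until release, and both the main argument and its lemmas use this fact. In-prison transmission, changes in drug use and liver complications after cure appear in their simulation but not in their theorem. The theorem also requires the rate of cure, or sustained viral response (SVR), to be nondecreasing in fibrosis stage. It thus excludes any regimen that works less well in cirrhosis.

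Reinfection is a real obstacle to indexability. An early cure can keep a patient out of a late stage in which he would be treated repeatedly. Treating now may then reduce the total number of courses, so that a higher price makes it more attractive.

In this study, we identify when this reversal can occur. Indexability refers throughout to nonnegative prices, which are the Lagrange multipliers of an upper limit on capacity. Without reinfection, this is equivalent to indexability over all real prices.

First, we consider reinfection laws that satisfy a matrix inequality (Condition 1). It covers any distribution of the time from cure to reinfection, together with post-cure complications that grow with stage, provided that age affects transitions only through background mortality. For this class, Theorem 1 gives a necessary and sufficient criterion for indexability under all rewards and all such laws. The criterion does not involve reinfection. The theorem also gives a condition on rewards under which SVR rates are unrestricted. The result of Ayer et al. follows from either half of its monotonicity hypothesis.

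Second, we let reinfection risk vary arbitrarily with time, stage and an evolving drug use status, and take the SVR rate to be constant. Let $p$ and $\rho$ bound the per-period probabilities of progression and reinfection, in the sense of Condition 2. With discount factor $\beta$ and sentences of at most $L$ periods, Theorem 2 shows that all such bandits are indexable exactly when
$$p\rho\,(\beta^2+\cdots+\beta^{L-1})\le 1-\beta .$$
Above this threshold, indexability can fail even with monotone rewards.

Third, we add a performance guarantee to indexability. Ayer et al. observed in simulation that Whittle's policy loses ground as capacity grows. Theorem 3 concerns their analytical model, with nondecreasing SVR rates, positive mortality and aperiodic sentence lengths. It shows that the loss per inmate is $O(N^{-1/2})$ after a transient, at every capacity.

We review earlier work in §2 and set up the model in §3. The indexability theorems are in §4 and the performance bound is in §5. We discuss limitations in §6. Proofs omitted from the text are in Appendix A.

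## 2. Literature Review

The closest work is Ayer et al. (2019), whose model we extend. We cite their results by the numbering of the preprint version. The inequality that serves as our criterion is equivalent to the conclusion of their Lemma 3, where it is an intermediate step derived from their assumptions. We show that it suffices on its own, that it remains sufficient under reinfection, and that it is necessary when rewards are unrestricted.

A second stream gives general conditions for indexability; see Niño-Mora (2023) for a survey. The idea of proving indexability through the sign of the marginal work of an action is due to Niño-Mora (2001), and we use it in Theorems 1(i) and 2. Akbarzadeh and Mahajan (2022) prove indexability when $\beta<1/2$, when activation restarts the arm from a fixed law, or when active and passive transitions differ by at most $(1-\beta)/\beta$ in total variation. These conditions do not cover HCV treatment at usual discount rates, because cure preserves the fibrosis stage and changes the next state with probability close to one.

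Indexability has also been studied for machine maintenance (Glazebrook et al. 2006), including imperfect interventions (Ruiz-Hernández et al. 2020), and for health interventions with two hidden states (Mate et al. 2022, Niño-Mora and Pellitero García 2026). In our setting, treatment suspends a multistage disease for a random time within a finite sentence. We do not assume or use a threshold structure.

Finally, asymptotic optimality of Whittle's policy is usually proved by assuming that the fluid dynamics have a global attractor (Weber and Weiss 1990, Verloop 2016). Gocmen et al. (2025) avoid this assumption for jobs that evolve while waiting and leave when served. They obtain a square-root gap for an index that depends on capacity, with a bound independent of the number of states. Our constants do depend on the state space, but we treat Whittle's index and allow service to fail with a state-dependent probability. We obtain the attractor from the link between order preservation and $\ell^1$ nonexpansiveness noted by Crandall and Tartar (1980).

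## 3. Background and Model Formulation

We first recall the model of Ayer et al., which we call the *base model*. A state $(i,j,k)$ lists health, remaining sentence and age. Health state 1 is uninfected, states 2–6 are cured at fibrosis stages F0–F4, and states 7–11 are infected at those stages. States 12, 13 and 14 are decompensated cirrhosis, liver cancer and death.

Health evolves by an upper triangular matrix $R$, under which states 1–6 lead only to themselves or to death. Treatment in state $i\in\{7,\dots,11\}$ moves the patient to $i-5$ with probability $q_i>0$ before $R$ is applied. The patient earns $r_{i,k}$ each period and $z_{i,k}$ on release. Their Theorem 1 assumes both of the following:

- **(M)** $R_{i,14}$ is nondecreasing in $i$, and $r_{i,k}$ and $z_{i,k}$ are nonincreasing in $i$.
- **(S)** $q_i$ is nondecreasing in $i$.

Our model contains the base model and has the following components.

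- **States.** There are finitely many *candidate* states $\mathcal X$, *cured* states $\mathcal Y$ and *untreatable* states $\mathcal Z$. Each has a remaining sentence $j\in\{1,\dots,L\}$, which falls by one each period. The patient is released after the period with $j=1$. Without treatment, $\mathcal X$ leads only to $\mathcal X\cup\mathcal Z$. The set $\mathcal Z$ is closed. Never-infected states cannot be reached from these sets and play no role in §4.
- **Treatment.** Treatment at $x\in\mathcal X$ succeeds with probability $q(x)\in(0,1]$. The next state is then drawn as from a cured state $\sigma x$ with the same sentence. After a failure it is drawn as without treatment. Actions have no effect outside $\mathcal X$. We write $c=1/q$.
- **Transitions.** The discount factor is $\beta\in(0,1)$. The matrices $A$, $B$ and $C$ are $\beta$ times the untreated transition probabilities from $\mathcal X$ to $\mathcal X$, from $\mathcal Y$ to $\mathcal X$, and from $\mathcal Y$ to $\mathcal Y$. Their rows with $j=1$ vanish. The *reinfection kernel*
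$$K(x,y)=\big((I-C)^{-1}B\big)(\sigma x,y)$$
is the discounted law of the first candidate state reached after a cure at $x$. In the base model $K=0$.
- **Rewards.** Active and passive rewards are arbitrary real numbers and agree outside $\mathcal X$. Release rewards are included in the last period. We define $g$ by letting $q(x)g(x)$ be the gain from treating at $x$ and never again, relative to never treating.

Products of vectors, positive parts and inequalities are entrywise. The matrices $A$, $C$ and $K$ strictly decrease $j$, so they are nilpotent.

## 4. Indexability Analysis

The number of periods until release does not depend on the actions. A passive subsidy $W$ is therefore equivalent to a charge $W$ per treatment. Let $\Pi(W)$ be the set of states in which the passive action is optimal.

**Definition 1.** The bandit is *indexable* if $\Pi(W_1)\subseteq\Pi(W_2)$ whenever $0\le W_1\le W_2$. Its *Whittle index* at $x$ is then $W_x=\min\{W\ge0:x\in\Pi(W)\}$.

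For $W\ge0$, every non-candidate state belongs to $\Pi(W)$. Let $U$ be the optimal value under charge $W$ minus the value of never treating, as a vector on $\mathcal X$. The same difference is zero on $\mathcal Z$ and equals $(KU)(x)$ at $\sigma x$. Hence
$$U=\max\{AU,\ qg-W+(1-q)AU+qKU\}.$$
Writing the active term minus the passive term as $qa$, we obtain
$$a=g-Wc+(K-A)U,\qquad U=AU+qa^+ . \tag{1}$$
Thus $x\in\Pi(W)$ if and only if $a(x;W)\le0$. The function $a(x;\cdot)$ is continuous, and it is negative for large $W$, where $U=0$.

### 4.1. Reinfection at an Arbitrary Level

We begin with the condition that links reinfection to progression.

**CONDITION 1.** $KA\ge AK$.

The matrix $KA$ describes a cured spell followed by one untreated period, and $AK$ describes the reverse order. Condition 1 always holds without reinfection. The next result gives a broad class with reinfection.

**PROPOSITION 1.** *Let candidate states be triples $(i,j,k)$, and let $s_k$ be the background survival probability at age $k$. Suppose the only nonzero entries of $A$ and $K$ are*
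$$A\big((i,j,k),(i',j-1,k+1)\big)=\beta s_k\bar R_{ii'},$$
$$K\big((i,j,k),(i,j-m,k+m)\big)=\beta^m s_k\cdots s_{k+m-1}\,\kappa_i(m),\qquad 1\le m<j .$$
*If $\kappa_{i'}(m)\le\kappa_i(m)$ for all $m$ whenever $\bar R_{ii'}>0$, then Condition 1 holds.*

For example, take $\kappa_i(m)=\kappa(m)(1-\delta_i)^m$. Here $\kappa$ is any distribution of the time to reinfection, possibly defective, and cured states record the time since cure. The number $\delta_i$ is a per-period probability of an untreatable complication after cure, nondecreasing in stage. In particular, cured F4 patients may still decompensate or develop cancer.

Next, let $n(x)$ be the expected discounted number of courses used when a patient is treated in every period until he is first cured, becomes untreatable or is released. Then
$$n=\mathbf 1+(1-q)An,\qquad\text{and we set}\qquad w=c-An. \tag{2}$$
Both vectors are computed by one backward pass, and neither depends on rewards or reinfection. The inequality $w\ge0$ says that, without reinfection, one course now saves at most one expected discounted course later.

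**LEMMA 1.** *Let $H=K+(KA-AK)(I-A)^{-1}$. For every $W\ge0$,*
$$a=(I-A)(g-Wc)+A(a-qa^+)+H(qa^+). \tag{3}$$
*The matrix $H$ strictly decreases $j$, and $H\ge0$ under Condition 1.*

**LEMMA 2.** *We have $w=(I-A)c+A\big((1-q)w\big)$. If $Ac\le c$, then $w\ge0$. In particular, $w\ge 0$ if $q$ never decreases along an untreated transition within $\mathcal X$.*

**LEMMA 3.** *Suppose there is no in-prison infection, or that treatment is optimal in every candidate state at $W=0$. If the bandit is indexable, then $\Pi(W)$ is nondecreasing on the whole real line.*

Lemma 1 is the key step. In (1), future decisions enter through $K-A$, which has entries of both signs. In (3), the present advantage is a nondecreasing function of all future advantages. Lemma 2 identifies $w$ as a lower bound on the rate at which this recursion responds to price. Lemma 3 connects Definition 1 with the definition used by Ayer et al. Our main result is as follows.

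**THEOREM 1.**

(i) *Fix $A$ and $q$. The following are equivalent:*

- (a) *$w\ge0$.*
- (b) *The bandit is indexable for all rewards and every reinfection kernel satisfying Condition 1.*
- (c) *The bandit without reinfection is indexable for all rewards.*

*Moreover, under (a) and Condition 1,*
$$a(\cdot\,;W_1)-a(\cdot\,;W_2)\ge(W_2-W_1)\,w\qquad\text{for }0\le W_1\le W_2. \tag{4}$$

(ii) *If Condition 1 holds and $Ag\le g$, the bandit is indexable, with no restriction on the SVR rates.*

*Proof.* (i) Assume (a) and Condition 1. Put $\delta=W_2-W_1$ and $d=a(\cdot\,;W_1)-a(\cdot\,;W_2)$. We prove $d\ge\delta w$ by induction on $j$.

Suppose $d\ge\delta w\ge0$ at all states with a shorter sentence than $x$; this is vacuous for $j=1$. The function $t\mapsto t-q(y)t^+$ has slope at least $1-q(y)$, and $t\mapsto t^+$ is nondecreasing. Since $A,H\ge0$, Lemmas 1 and 2 give
$$d(x)\ge\delta\big[(I-A)c+A((1-q)w)\big](x)=\delta w(x).$$
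This proves (4). Thus $a$ is nonincreasing in $W$, and (b) follows. Taking $K=0$ shows that (b) implies (c).

Suppose now that (a) fails. Among the states with $w<0$, choose $x$ with the shortest sentence. Take $K=0$, so that $H=0$. Let the active reward be $1+\varepsilon$ at $x$ and $1$ at the other candidate states, and let all other rewards vanish. Then $g=c$, except that $g(x)=(1+\varepsilon)c(x)$.

Let $0\le W\le1$. Induction in (3), with Lemma 2, gives $a=(1-W)w\ge0$ at all states with a shorter sentence than $x$. One more step gives
$$a(x;W)=\varepsilon c(x)+(1-W)w(x).$$
For small $\varepsilon>0$, this is negative at $W=1/2$ and positive at $W=1$. Hence (c) fails.

(ii) Let $h=(I-A)g\ge0$. For $W>0$, the vector $b=a/W$ satisfies
$$b=h/W-(I-A)c+A(b-qb^+)+H(qb^+).$$
The first term is nonincreasing in $W$, and the last two terms are nondecreasing in $b$. By induction on $j$, $b$ is nonincreasing in $W$. Since $a$ and $b$ have the same sign, $\Pi(W)$ is nondecreasing on $(0,\infty)$.

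It remains to include $W=0$. Write $a_0=a(\cdot\,;0)$. Induction in (3) gives $a_0\ge0$ and
$$a_0=h+A((1-q)a_0)+H(qa_0).$$
We claim that $a_0(x)=0$ implies $a(x;W)\le W(1-c(x))\le0$ for all $W\ge0$, and again use induction on $j$.

If $a_0(x)=0$, all three nonnegative terms above vanish at $x$. In particular $h(x)=0$. Every $y$ with $H(x,y)>0$ has $a_0(y)=0$, so by induction the last term of (3) vanishes at $x$ for all $W\ge0$. Every $y$ with $A(x,y)>0$ has $q(y)=1$ or $a_0(y)=0$. In either case,
$$Wc(y)+a(y;W)-q(y)a(y;W)^+\le W .$$
The rows of $A$ sum to at most one, so (3) gives $a(x;W)\le-Wc(x)+W$. This proves the claim, and hence $\Pi(0)\subseteq\Pi(W)$. □

When rewards depend on treatment only through its outcome, $Ag\le g$ says that a single certain cure is worth at least as much now as one period later. Each part of Theorem 1 separately implies the earlier indexability theorem.

**COROLLARY 1.** *The base model is indexable over all real subsidies under (M) alone, and also under (S) alone.*

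### 4.2. Arbitrarily Varying Reinfection Risk

Condition 1 may fail when inmates start or stop injecting drugs, or when progression depends on age. We now allow such variation and bound only its size.

**CONDITION 2.** *The SVR rate $q$ is constant. The map $\sigma$ is a bijection, through which we regard $B$ and $C$ as matrices on $\mathcal X$, and*
$$B\mathbf 1\le\beta\rho\,\mathbf 1,\qquad (A-B-C)^+\mathbf 1\le\beta p\,\mathbf 1 .$$

The first inequality bounds the per-period reinfection probability by $\rho$. To interpret the second, let the state include a drug use status that follows any Markov chain independent of health transitions. Suppose a cured patient is at least as likely as an untreated one to remain at his fibrosis stage. Then $(A-B-C)^+$ is supported on changes of stage, and $p$ can be taken as the largest per-period probability of moving to another candidate stage.

**THEOREM 2.** *Fix $\beta,\rho\in(0,1)$, $p\in(0,1]$ and $L\ge3$. Every bandit with sentences of at most $L$ periods that satisfies Condition 2 is indexable if and only if*
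$$p\rho\sum_{m=2}^{L-1}\beta^m\le1-\beta . \tag{5}$$
*If (5) fails, there is a counterexample with two fibrosis stages, age-dependent progression and reinfection, certain cure, no mortality, and rewards that are highest when cured and nonincreasing in stage.*

*Proof.* Assume (5), and let $0\le W_1\le W_2$. Put
$$\delta=(W_2-W_1)/q,\qquad u=U(\cdot\,;W_1)-U(\cdot\,;W_2),\qquad v=Ku .$$
A higher charge cannot raise the optimal value, so $u,v\ge0$. Also $v=Bu+Cv$, and (1) gives
$$d:=a(\cdot\,;W_1)-a(\cdot\,;W_2)=\delta\mathbf 1+v-Au .$$
We show by induction that, at states with sentence $j$,
$$v\le\delta\rho\sum_{m=1}^{j-1}\beta^m,\qquad d\ge0,\qquad u\le v+\delta . \tag{6}$$
Assume (6) for shorter sentences. Then $v\le\delta B\mathbf 1+(B+C)v$ at sentence $j$. This gives the first inequality, because the rows of $B+C$ sum to at most $\beta$ and vanish when $j=1$. Next, at sentence $j$,
$$\begin{aligned}
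Au-v&=(A-B)u-Cv\\
&\le (A-B)^+(v+\delta\mathbf 1)-Cv\\
&\le\delta\beta+(A-B-C)^+v\\
&\le\delta\Big(\beta+p\rho\sum_{m=2}^{j-1}\beta^m\Big)\le\delta .
\end{aligned}$$
Thus $d\ge0$. Finally, (1) gives $u\le Au+qd\le Au+d=v+\delta$. This proves (6), and $d\ge0$ implies indexability.

For the converse, suppose $s:=p\rho\sum_{t=2}^{L-1}\beta^t>1-\beta$. Number the periods $t=0,\dots,L-1$, with release at time $L$, and take $q=1$. In the first transition, an untreated stage-1 patient moves to stage 2 with probability $p$, and there is no reinfection. In all later transitions there is no progression, and reinfection has probability $\rho$. Condition 2 holds.

Let $\gamma=\beta(1-\rho)$, $\theta_1=\theta\in(0,1)$ and $\theta_2=1$. A cured patient incurs no loss. A patient who is infected at stage $i$ at time $t$ incurs the loss
$$\ell_t(i)=\begin{cases}0,&t=0,1,\\ \big((1-\gamma)\theta_i+\mathbb 1_{\{t=2\}}\big)/\gamma,&2\le t\le L-1,\\ \theta_i/\gamma,&t=L.\end{cases}$$
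Rewards are a constant minus these losses, so they are ordered as claimed.

Let $J_t(i)$ be the minimal discounted cost, including charges, of a cured patient. Let $J_t(i)+D_t(i)$ be that of an infected patient. Then $J_L=0$, $D_L=\ell_L$ and, for $1\le t<L$,
$$J_t=\beta J_{t+1}+\beta\rho D_{t+1},\qquad D_t=\ell_t+\min\{W,\gamma D_{t+1}\}.$$
Take $W\in[\theta,1]$. Backward induction shows that, for $2\le t<L$, the minimum equals $\theta$ at stage 1 and $W$ at stage 2. Since $\gamma D_2\ge1$, we have $D_1=W$ at both stages. The advantage of treating a stage-1 patient at time 0 is therefore
$$\begin{aligned}
\Delta(W)&=-(1-\beta)W+\beta p\,\big(J_1(2)-J_1(1)\big)\\
&=-(1-\beta)W+p\rho\sum_{t=2}^{L}\beta^t\big(D_t(2)-D_t(1)\big)\\
&=-(1-\beta)W+s(W-\theta)+s'(1-\theta),
\end{aligned}$$
where $s'=\big((1-\gamma)s+p\rho\beta^L\big)/\gamma>0$.

At $W=(1+\theta)/2$, the last expression is affine in $\theta$, positive at $\theta=0$ and negative at $\theta=1$. Choose $\theta\in(0,1)$ at which it vanishes. The slope of $\Delta$ is $s-(1-\beta)>0$, so $\Delta(\theta)<0<\Delta(1)$. The bandit is not indexable. □

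Ayer et al. use a constant SVR rate, sentences of up to 15 years, and annual probabilities of fibrosis progression of at most $0.12$. At a 3% discount rate, (5) then holds for all $\rho\le0.023$. This exceeds their estimate of $0.018$ for reinfection among injection drug users in the community. With these parameters, indexability survives in-prison reinfection up to the community rate, however drug use status evolves.

## 5. Whittle's Policy at Every Treatment Capacity

We now consider a prison with $N$ places and at most $M$ treatments per period. Inmates move independently given the actions. As in the base model, each released inmate is replaced by an independent draw from a distribution $\pi$.

**CONDITION 3.** *There is no in-prison infection. The sentence lengths in the support of $\pi$ have greatest common divisor one. The undiscounted matrix $A_0=A/\beta$ satisfies $A_0c\le\lambda c$ for some $\lambda\in(0,1)$.*

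The last requirement holds under (S) if every candidate has a positive probability of death. It implies $Ac\le c$, so the bandit is indexable by Lemma 2 and Theorem 1.

Call a candidate state *eligible* if its index is positive. Order the eligible states as $x_1,x_2,\dots$ by decreasing index, breaking ties in a fixed way. Given a nonnegative row vector $\xi$ of candidate counts, Whittle's policy treats
$$\tau(\xi)(x_l)=\min\Big\{\xi(x_l),\ \Big(M-\sum_{l'<l}\xi(x_{l'})\Big)^+\Big\}$$
patients in state $x_l$, and none in ineligible states. Let $\mu$ be the mean sentence length under $\pi$, and let $\pi_{\mathcal X}$ be the restriction of $\pi$ to $\mathcal X$. Define
$$\Phi(\xi)=\big(\xi-q\tau(\xi)\big)A_0+(N/\mu)\,\pi_{\mathcal X},\qquad \|\xi\|=\sum_x c(x)|\xi(x)| .$$
Let $S_t$ be the configuration of the prison at time $t$ under Whittle's policy, and let $X_t$ be its vector of candidate counts. The constants $C_1,C_2,\dots$ and $\eta$ below do not depend on $N$, $M$, $t$ or the initial configuration $S_0$.

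**LEMMA 4.** *Under Condition 3, $\Phi$ is a $\lambda$-contraction of $\mathbb R_+^{\mathcal X}$ in the norm $\|\cdot\|$. In particular, it has a unique fixed point $\xi^*$.*

**LEMMA 5.** *Under Condition 3, there are $C_1<\infty$ and $\eta\in(0,1)$ such that $\mathbb E\|X_t-\xi^*\|\le C_1(\sqrt N+N\eta^t)$.*

The weights $c=1/q$ make each treatment remove one unit of weighted mass, whichever patient receives it. This is why the contraction factor does not depend on capacity.

Let $V^*$ and $V^{\mathrm{Wh}}$ be the infinite-horizon discounted values of an optimal policy and of Whittle's policy.

**THEOREM 3.** *Under Condition 3, there is $C_2<\infty$ such that, for all integers $N\ge1$ and $0\le M\le N$, all $S_0$ and all $t\ge0$,*
$$\mathbb E\big[V^*(S_t)-V^{\mathrm{Wh}}(S_t)\big]\le C_2\big(\sqrt N+N\eta^t\big).$$

*Proof.* If some eligible state is not fully treated at $\xi^*$, let $W^*$ be the index of the first such state. Otherwise let $W^*=0$. Put $\Delta=qa(\cdot\,;W^*)$ and $\Delta^-=(-\Delta)^+$. For counts $\xi$ and a feasible treatment vector $\tau$, define
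$$\mathcal E(\xi,\tau)=W^*\Big(M-\sum_x\tau(x)\Big)+\sum_x\Big[\Delta^+(x)\big(\xi(x)-\tau(x)\big)+\Delta^-(x)\tau(x)\Big]\ge0 .$$

We first check that $\mathcal E(\xi^*,\tau(\xi^*))=0$. If $W^*>0$, capacity is exhausted. A state that receives treatment has a positive index at least $W^*$, so $\Delta\ge0$ there by continuity. A state with untreated mass has index at most $W^*$, so $\Delta\le0$ there by indexability. Thus every term vanishes.

The map $\tau$ is Lipschitz uniformly in $M$, and $W^*$ lies in a fixed finite set. Consequently,
$$\mathcal E(\xi,\tau(\xi))\le C_3\|\xi-\xi^*\|. \tag{7}$$

Let $\bar V$ be the optimal value of a single place under charge $W^*$, including all its future occupants. Their arrival times and states do not depend on the actions. The advantage of treatment in this problem is therefore still $\Delta$. For a configuration $S=(s_1,\dots,s_N)$, put
$$\Psi(S)=\sum_{l=1}^N\bar V(s_l)+\frac{W^*M}{1-\beta}.$$
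Treating non-candidates has no effect, so we may exclude it. Summing the single-place Bellman equations shows that, for any feasible action,
$$\text{current reward}+\beta\,\mathbb E\,\Psi(\text{next configuration})=\Psi(S)-\mathcal E(\xi,\tau).$$
Hence the value of any policy is $\Psi$ minus its expected discounted sum of $\mathcal E$. In particular $V^*\le\Psi$, and
$$\mathbb E\big[V^*(S_t)-V^{\mathrm{Wh}}(S_t)\big]\le\sum_{m\ge0}\beta^m\,\mathbb E\,\mathcal E\big(X_{t+m},\tau(X_{t+m})\big).$$
Inequality (7) and Lemma 5 complete the proof. □

Theorem 3 is consistent with the simulations of Ayer et al. Those use richer dynamics, about 1,000 inmates and a 30-year horizon that includes the initial backlog. In the analytical model, a capacity adjustment may still help in a small prison or during the transient. Once the transient has passed, switching to any other policy gains at most $O(N^{-1/2})$ per inmate.

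## 6. Discussion and Conclusion

Permanent cure is not needed for the HCV bandit to be indexable. Under Condition 1, the criterion for indexability under all rewards is the same as without reinfection, and a condition on rewards can replace all assumptions on SVR rates. When risk and progression vary freely and the SVR rate is constant, inequality (5) gives the exact worst-case limit.

Several limitations remain. First, reinfection risk is exogenous: curing one inmate does not lower the risk of another. Second, our necessity statements concern classes of models, and a particular bandit may be indexable although $w\ge0$ or (5) fails. Third, with reinfection and unrestricted rewards, we make no claim about negative subsidies. Finally, Theorem 3 excludes reinfection, and its constants may be large when mortality is low. Whether a similar bound holds under reinfection is left open.

## Appendix A. Proofs of Analytical Results

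*Proof of Proposition 1.* Both $KA$ and $AK$ lead from $(i,j,k)$ only to states $(i',j-m-1,k+m+1)$ with $1\le m\le j-2$. The corresponding entry of $KA-AK$ is
$$\beta^{m+1}s_k\cdots s_{k+m}\,\bar R_{ii'}\big(\kappa_i(m)-\kappa_{i'}(m)\big)\ge0. \qquad\square$$

*Proof of Lemma 1.* By definition, $H(I-A)=K-AK=(I-A)K$. Together with the second equation in (1), this gives
$$(I-A)(K-A)U=(H-A)(I-A)U=(H-A)(qa^+).$$
Applying $I-A$ to the first equation in (1) now yields (3). The remaining assertions follow from the finite expansion $(I-A)^{-1}=\sum_{m\ge0}A^m$. □

*Proof of Lemma 2.* By (2), $(1-q)w=c-\mathbf 1-(1-q)An=c-n$. Hence
$$(I-A)c+A((1-q)w)=c-An=w .$$
If $Ac\le c$, this identity gives $w\ge0$ by induction on $j$. If $q$ never decreases along untreated transitions, then $c$ never increases along them, so $Ac\le\beta c$. □

*Proof of Lemma 3.* We use the subsidy formulation and, like Ayer et al., allow non-candidates to be activated with no effect. Such a state lies in $\Pi(W)$ exactly when $W\ge0$.

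Suppose there is no in-prison infection, and let $W\le0$. The non-candidate states form a closed set on which activation is optimal, so their values do not depend on $W$. The vector $V(W)$ of candidate values is nondecreasing in $W$. The advantage of treatment at $x$ equals a constant minus $W+q(x)(AV(W))(x)$, so it decreases on $(-\infty,0]$. Thus $\Pi$ is nondecreasing on $(-\infty,0]$ as well as on $[0,\infty)$.

Suppose instead that treatment is optimal in every candidate state at $W=0$. The policy that always activates then maximizes the reward excluding subsidies, and it collects no subsidy. For $W<0$, starting with the passive action loses at least $|W|$ relative to this policy. Hence $\Pi(W)=\emptyset$. □

*Proof of Corollary 1.* In the base model $K=0$, so Condition 1 holds. By Lemma 3 it suffices to consider $W\ge0$. Under (S), apply Lemma 2 and Theorem 1(i).

Under (M), consider two patients who start at $x=(i,j,k)$. The first is cured with certainty now. The second is cured with certainty in the next period if he is then a candidate in prison, and is otherwise never treated. Their gains over never treating are $g(x)$ and $(Ag)(x)$.

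From the cure onward, the first patient stays in health state $i-5$ until death. The second always occupies a state numbered at least $i-5$. By (M), we can couple them so that the second dies no later than the first. The health state of the first is then never higher than that of the second, including at release. Since $r$ and $z$ are nonincreasing, $Ag\le g$. Apply Theorem 1(ii). □

*Proof of Lemma 4.* Let $\psi(\xi)=\xi-q\tau(\xi)\ge0$. The coordinate $\tau(\xi)(x)$ has slope between 0 and 1 in $\xi(x)$ and is nonincreasing in every other coordinate. Hence $\psi$ preserves order.

The total $\sum_x\tau(\xi)(x)$ is the smaller of $M$ and the eligible mass, so it is nondecreasing in $\xi$. For $\xi\le\xi'$, the identity $cq=1$ therefore gives
$$\|\psi(\xi')-\psi(\xi)\|=\|\xi'-\xi\|-\sum_x\big(\tau(\xi')-\tau(\xi)\big)(x)\le\|\xi'-\xi\| .$$
For general $\xi$ and $\xi'$, compare each with their entrywise minimum $\zeta$ and use $\|\xi-\zeta\|+\|\xi'-\zeta\|=\|\xi-\xi'\|$. Thus $\psi$ is nonexpansive.

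Finally, $\|\chi A_0\|\le|\chi|A_0c\le\lambda\|\chi\|$ for every row vector $\chi$, so $\Phi$ is a $\lambda$-contraction. □

*Proof of Lemma 5.* Let $T_t$ be the number of inmates with $j=1$ at time $t$. Given the history and the actions at time $t$, the mean of $X_{t+1}$ is
$$\Phi(X_t)+(T_t-N/\mu)\,\pi_{\mathcal X}.$$
Each coordinate of $X_{t+1}$ is a sum of $N$ conditionally independent indicators, so its conditional variance is at most $N$.

The remaining sentences of the $N$ places are independent finite Markov chains, unaffected by the actions. Each has a single recurrent class, which is aperiodic and gives stationary probability $1/\mu$ to $j=1$. Therefore, for some $\eta_0\in(0,1)$,
$$\mathbb E|T_t-N/\mu|\le\sqrt N+C_4N\eta_0^t .$$
By Lemma 4,
$$\mathbb E\|X_{t+1}-\xi^*\|\le\lambda\,\mathbb E\|X_t-\xi^*\|+C_5\big(\sqrt N+N\eta_0^t\big).$$
Also $\|\xi^*\|\le\|\Phi(0)\|/(1-\lambda)$, so $\|X_0-\xi^*\|\le C_6N$. Iterating proves the lemma for any $\eta\in(\max\{\lambda,\eta_0\},1)$. □
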